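\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathcal P}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Few-Particle Tests for Generic Controllability\\ of Analytic Nonlocal Continuity Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A driftless mean-field control system has a separate Lie rank condition for every number of particles and for every observable. We show how to deduce these conditions, at generic states, from one computation with a few particles. The velocity fields on $\R^n$ are assumed analytic, also at collisions, and may involve interactions of any order. Suppose that two particles, together with their variational equations, satisfy the rank condition at one configuration. Then $N$ identical particles satisfy it at generic configurations for all large $N$. Moreover, the continuity equation is locally projected controllable at typical compactly supported measures with respect to any finite independent family of linear observables, and it is approximately controllable from nonatomic measures in a neighborhood of a generic configuration of four or more atoms. On the line we prove a nonlocal version of Lie's theorem: the number of common local first integrals of $N$ identical particles is either at least $N-3$ for every $N$, or bounded. For pair interactions the bound is $14$ when $N$ is large. Also on the line, the rank condition for four identical particles implies the generic rank condition for all large $N$. In the plane, no number of particles has this property.
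\end{abstract}

\noindent\textbf{Keywords:} nonlocal continuity equation, projected controllability, Lie brackets, interacting particles, first integrals

\noindent\textbf{MSC Classification:} 93B05, 93B27, 35Q49, 17B66, 34C14

\section{Introduction}

The Rashevskii--Chow theorem reduces the controllability of a driftless system to linear algebra \cite{AS}. For a population of interacting agents this reduction is of limited use. There is one rank condition for each size $N$ of the population, and these conditions are not nested, since adding a particle changes the forces on all the others.

In the mean-field limit the state is a probability measure on $\R^n$, governed by the equation
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\dive\Bigl(\sum_{j=1}^m u_j(t)V_j(\cdot,\mu_t)\,\mu_t\Bigr)=0,\qquad u(t)\in[-1,1]^m,
\end{equation}
where $V_1,\ldots,V_m$ are fixed nonlocal vector fields (NVFs). Goncharova, Pogodaev and Staritsyn \cite{GPS} gave a rank condition for the \emph{local projected controllability} (LPC) of \eqref{eq:CE}, that is, for local controllability of finitely many observables. Again there is one condition for each observable. They point out that no a priori bound on the length of the brackets is available, and they propose to measure the strength of a system by the number of observables that it can control simultaneously.

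This paper addresses the following question: \emph{can a single computation of fixed size establish the rank conditions for all large populations and all observables?} For analytic NVFs and generic states the answer is yes, and two particles are enough.

\subsection{Background and related results}

\paragraph{Brackets of nonlocal vector fields.}
In \cite{GPS}, equation \eqref{eq:CE} is lifted to an ODE on a Banach space of maps, and the bracket of two NVFs is computed from this lift. Boulard, Hayat, Piccoli and Tr\'elat \cite{BHPT} prove that the passage to $N$ particles preserves the bracket, and they obtain commutator estimates which are uniform in $N$. We use both the lift and the particle realization. Our concern is how the ranks for different numbers of particles are related.

\paragraph{Ensembles of points and particle systems.}
For vector fields (VFs) which do not depend on the measure, ensembles of any size are controllable by generic pairs of fields \cite{AgrSar} and by explicit polynomial families \cite{CLT}. Agrachev and Letrouit \cite{AL} treat generic permutation-equivariant fields for a fixed number of interacting particles. Marcotte and Bruna \cite{MB} prove that two random softmax attention blocks in dimension at least three almost surely give controllability, on sets of full measure, for all sequence lengths. These results concern generic or specially built families. We give a test which applies to a given analytic family.

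\paragraph{Lie's theorem and coupled oscillators.}
A finite-dimensional Lie algebra of analytic VFs on the line has dimension at most three \cite{Lie}. The three-dimensional algebra accounts for the $N-3$ constants of motion of sinusoidally coupled oscillators \cite{WS,MMS}. Recent reduction theories \cite{MD,Tok} assume that the fields obtained by freezing the mean field lie in a fixed finite-dimensional Lie algebra. For general NVFs the frozen fields are not closed under the ordinary bracket, so Lie's theorem does not apply to them. In higher dimensions we use the classical method of passing to leading homogeneous terms \cite{SS}.

\subsection{Main results}

Throughout, the NVFs are analytic in the sense of Definition~\ref{def:analytic}, and the measures have compact support. This class contains softmax attention and interactions of any order with analytic kernels. It excludes kernels which are singular at collisions.

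Theorem~\ref{thm:two} is the two-particle test. If the brackets can prescribe the velocities and the velocity gradients at two particles, then the system of $N$ identical particles is bracket generating at generic configurations for all large $N$. The same hypothesis gives LPC at typical measures for any $d$ independent linear observables, by brackets of length at most $n\max\{d,2\}$. It also gives an infinite-dimensional conclusion: local approximate controllability of \eqref{eq:CE} from nonatomic measures concentrated near a generic configuration of at least four atoms.

On the line more is true. By Theorem~\ref{thm:lie}, either the brackets span at most three directions at every measure, or they generically span all but a bounded number of directions. Brackets of length at most three decide which case occurs. By Theorem~\ref{thm:four}, the set of $N\ge4$ for which $N$ identical particles are generically bracket generating is either empty or cofinite. Its proof classifies the obstructions which appear when the weights of the particles become equal. There are at most two, and they correspond to the entropy and to the logarithmic energy.

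The examples show that the restrictions in these statements are needed. In particular, Theorem~\ref{thm:four} fails in the plane, whatever number is put in place of four.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} introduces analytic NVFs and their particle systems. Section~\ref{sec:main} states the theorems and the auxiliary results behind them. Section~\ref{sec:ex} contains applications and counterexamples. All proofs are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $Q=\R^n$. We write $\P_c$ for the compactly supported probability measures on $Q$, $\P(B)$ for those supported in a closed ball $B$, and $W_1$ for the Kantorovich distance.

\subsection{Analytic nonlocal vector fields}

\begin{definition}\label{def:analytic}
Let $\mathcal E$ be the smallest class of real functions $F(q_1,\ldots,q_l,\mu)$, with $l\ge0$, $q_i\in Q$ and $\mu\in\P_c$, which contains the coordinates of the points $q_i$ and is closed under two operations:
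\begin{itemize}[nosep]
\item integration of one of the variables against $\mu$;
\item composition $\Phi(F_1,\ldots,F_r)$, where $\Phi$ is real-analytic on an open set containing the range of $(F_1,\ldots,F_r)$.
\end{itemize}
An NVF $V\colon Q\times\P_c\to Q$ is \emph{analytic} if its components belong to $\mathcal E$.
\end{definition}

The basic examples are the \emph{$(p+1)$-body interactions}
\begin{equation}\label{eq:body}
V(q,\mu)=\int_{Q^p}K(q,r_1,\ldots,r_p)\dd\mu^{\otimes p}(r),\qquad p\ge1,
\end{equation}
with analytic $K$, and their quotients by positive functions of the same form. Periodic kernels describe systems on the circle or on a torus.

Every $F\in\mathcal E$ has the following properties. They follow by induction on the construction of $F$. In the composition step one uses the compactness of $B^l\times\P(B)$.
\begin{enumerate}[label=(E\arabic*),nosep]
\item The partial derivatives of $F$ belong to $\mathcal E$. There is also a function $D_\mu F(q,\mu)(r)$, with components in $\mathcal E$, such that $\frac{\mathrm d}{\mathrm d\varepsilon}\big|_{0}F(q,(\mathrm{id}+\varepsilon v)_\sharp\mu)=\int D_\mu F(q,\mu)(r)\,v(r)\dd\mu(r)$ for continuous $v$.
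\item $F(q,\sum_iw_i\delta_{x_i})$ is analytic in $(q,w,x)$, including at zero weights and at collisions. Likewise, $F(q,(1-t)\mu+t\mu')$ is analytic in $(q,t)$ for $t\in[0,1]$.
\item $F$ is Lipschitz on $B^l\times(\P(B),W_1)$.
\item For $\vartheta\in\P_c$ and $S=\spt\vartheta$, the map $X\mapsto F(X(\cdot),\ldots,X(\cdot),X_\sharp\vartheta)$ is smooth from $C(S;Q)$ to $C(S^l)$.
\end{enumerate}

As in \cite{GPS,BHPT}, the bracket is $[V,W]\doteq\nabla_VW-\nabla_WV$, where
\begin{equation}\label{eq:bracket}
\nabla_VW(q,\mu)\doteq D_qW(q,\mu)V(q,\mu)+\int_QD_\mu W(q,\mu)(r)V(r,\mu)\dd\mu(r).
\end{equation}
From now on $V_1,\ldots,V_m$ are analytic, $\g$ is the Lie algebra that they generate, and
\[
\g(\mu)\doteq\{P(\cdot,\mu)\colon P\in\g\}.
\]
This is a linear space of analytic VFs on $Q$. In general it is not a Lie algebra.

\subsection{Local projected controllability}

We use characteristic solutions $\mu_t=(X_t)_\sharp\vartheta$ of \eqref{eq:CE}. Here $X_t\in C(S;Q)$ solves $\dot X=\sum_ju_j\widehat V_j(X)$ with $X_0=\mathrm{id}$, and $\widehat V(X)\doteq V(X(\cdot),X_\sharp\vartheta)$ is the \emph{lift} of $V$. The lift preserves brackets.

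A \emph{linear observable} is a map $g(\mu)=\int\phi\dd\mu$ with $\phi\in C^\infty(Q;\R^d)$. It is \emph{independent} if the components of $\phi$ are linearly independent modulo constants. Equation \eqref{eq:CE} is LPC at $\vartheta$ with respect to $g$ if the reachable values of $g$ at some time contain a neighborhood of $g(\vartheta)$. Independence is clearly necessary for this. The rank condition of \cite{GPS} asks for $P_1,\ldots,P_d\in\g$ such that
\begin{equation}\label{eq:rank}
\operatorname{span}\Bigl\{\int_QD\phi(q)P_a(q,\vartheta)\dd\vartheta(q)\colon a=1,\ldots,d\Bigr\}=\R^d.
\end{equation}
By \cite[Theorem~1]{GPS}, applied on $C(S;Q)$, condition \eqref{eq:rank} implies LPC in arbitrarily small time with piecewise-constant controls.

We say that a property holds \emph{at typical measures} if it holds on an open dense subset of $\P(B)$ for every sufficiently large closed ball $B$ centered at the origin.

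\subsection{Particles and relations}

A \emph{configuration} of $k$ particles is a pair $(w,x)$, where $x_1,\ldots,x_k\in Q$ are distinct, $w_i\ge0$ and $\sum_iw_i=1$. Massless particles are allowed. We put $\nu=\nu_{w,x}\doteq\sum_iw_i\delta_{x_i}$. A property is \emph{generic} if it holds outside the zero set of a nonzero analytic function of $(w,x)$, or of $x$ when the weights are fixed.

For fixed weights, an NVF $V$ defines a particle system and its variational equations:
\begin{equation}\label{eq:particles}
\dot x_i=V(x_i,\nu),\qquad \dot J_i=D_qV(x_i,\nu)J_i,\qquad i=1,\ldots,k.
\end{equation}
By \eqref{eq:bracket} and the chain rule, the passage from $V$ to the system for $x$ preserves brackets; compare \cite[Proposition~2.9]{BHPT}. The same holds for the system for $(x,J)$. Indeed, the equation for $J_i$ is obtained by adding a massless particle $q$ and linearizing along the invariant submanifold $\{q=x_i\}$.

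\begin{definition}
A \emph{relation of order $\ell$} at $(w,x)$ is a linear functional of the $\ell$-jets of a VF at $x_1,\ldots,x_k$ which vanishes on $\g(\nu)$. The dimension of the space of such relations is denoted by $c_\ell(w,x)$. Its minimum over all configurations of $k$ particles is $\gamma_\ell(k)$. The minimum of $c_0$ over the configurations of $N$ particles with equal weights is $I_N$.
\end{definition}

These minima are attained generically, because the ranks are determined by analytic minors. The equality $c_0=0$ is the Lie rank condition for the particle system. The equality $c_1=0$ is the rank condition for the full system \eqref{eq:particles}. By the Frobenius theorem, $I_N$ is the number of independent common first integrals of $N$ identical particles near a generic configuration. If $I_N=0$, then the Rashevskii--Chow theorem gives controllability within each connected component of an open set of full measure in $Q^N$.

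We shall use the following standard fact about analytic VFs on a connected manifold.
\begin{enumerate}[label=(D),nosep]
\item Let $\rho_\ell$ be the generic rank of the brackets of length at most $\ell$. Then $\rho_\ell$ increases strictly until it becomes constant. If $\rho_1\le1$, it is constant.
\end{enumerate}
Indeed, if $\rho_{\ell+1}=\rho_\ell$, then near a generic point the corresponding distribution is preserved by brackets with the generators.

\section{Main results}\label{sec:main}

\subsection{The two-particle test}

Given a configuration with positive weights and a small $\delta>0$, let $\P_\delta(w,x)$ be the set of measures which give mass $w_i$ to the closed $\delta$-ball about $x_i$, for each $i$. We call \eqref{eq:CE} \emph{approximately controllable near $(w,x)$} if the following holds for some $\delta>0$: every nonatomic $\vartheta\in\P_\delta(w,x)$ can be steered arbitrarily $W_1$-close to every $\mu\in\P_\delta(w,x)$ by a piecewise-constant control. The control time is not restricted.

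\begin{theorem}[Two-particle test]\label{thm:two}
Let $V_1,\ldots,V_m$ be analytic NVFs on $\R^n$. Suppose that $c_1=0$ at one configuration of $k\ge2$ particles, with any weights. Then the following assertions hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $I_N=0$ for all sufficiently large $N$.
\item For every independent linear observable with $d$ components, condition \eqref{eq:rank} holds at typical measures with brackets of length at most $n\max\{d,k\}$. In particular, \eqref{eq:CE} is LPC at these measures.
\item For every $j\ge k+2$, equation \eqref{eq:CE} is approximately controllable near a generic configuration of $j$ particles.
\end{enumerate}
\end{theorem}

\begin{remark}[The test is finite]
For $k=2$, the system \eqref{eq:particles} has dimension $2n(n+1)$. By (D), if the test is passed at all, then it is passed at a generic configuration by brackets of length at most $2n(n+1)$. This bound does not depend on the fields.
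\end{remark}

\begin{remark}[The conclusions cannot be made global]
The fields $q,q^3,q^5$ on the line generate all odd polynomial fields, so they pass the test at $x=(1,2)$. They fix $\delta_0$ and conserve the mass of each half-line. Hence (b) need not hold at every measure, and (c) cannot be extended to all pairs of measures. The affine fields show that $k=1$ is not enough.
\end{remark}

\subsection{Systems on the line}

\begin{theorem}[Lie's alternative for NVFs]\label{thm:lie}
Let $V_1,\ldots,V_m$ be analytic NVFs on $\R$. Exactly one of the following holds.
\begin{enumerate}[label=\textup{(\Roman*)},nosep]
\item $\dim\g(\mu)\le3$ for every $\mu\in\P_c$. In this case $I_N\ge N-3$ for all $N$, and \eqref{eq:rank} never holds with $d\ge4$.
\item There is an integer $C$ such that $I_N\le C$ for all large $N$. Moreover, every independent linear observable with $d>C$ components has $d-C$ components which satisfy \eqref{eq:rank} at typical measures.
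\end{enumerate}
Case \textup{(II)} occurs if and only if four brackets of length at most three are linearly independent VFs at some measure. If the $V_j$ are of the form \eqref{eq:body}, one can take $C=14p$.
\end{theorem}

Thus, on the line, the number of observables which can satisfy \eqref{eq:rank} simultaneously is either at most three or unbounded; compare \cite[Remark~2]{GPS}. Case (I) is larger than its classical counterpart. For example, the NVFs $1$, $q$ and $(q-\int r\dd\mu(r))^3$ span a Lie algebra.

\begin{theorem}[Four-particle test]\label{thm:four}
Let $V_1,\ldots,V_m$ be analytic NVFs on $\R$. Suppose that $c_0=0$ at one configuration of $k\ge4$ particles. Then assertion \textup{(b)} of Theorem~\ref{thm:two} holds, and $I_N\le1$ for all large $N$. If the weights of this configuration are equal, then $I_N=0$ for all large $N$. In particular, the set $\{N\ge4\colon I_N=0\}$ is empty or cofinite.
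\end{theorem}

The fields $1,q,q^2$ show that three particles do not suffice.

\subsection{From few particles to many}

The proofs rest on the following notion.

\begin{definition}
A linear space of VFs on $Q$ is \emph{rich} if, for all $\ell$ and $s$, there are $s$ distinct points at which its elements realize all $s$-tuples of $\ell$-jets. A configuration is rich if $\g(\nu)$ is rich.
\end{definition}

A rich configuration can steer any number of suitably placed massless particles. To detect richness we use the space
\[
\h(w,x)\doteq\{v\in\g(\nu)\colon v(x_1)=\cdots=v(x_k)=0\}.
\]
It is a Lie algebra for the \emph{ordinary} bracket, because the integral in \eqref{eq:bracket} vanishes for such fields.

\begin{lemma}\label{lem:line}
Let $n=1$ and fix the weights $w$. If $\dim\g(\nu_{w,x})\ge4$ for one $x$, then $(w,x)$ is rich for almost every $x$.
\end{lemma}

\begin{lemma}\label{lem:space}
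Let $n\ge2$. If the map $v\mapsto(Dv(x_1),Dv(x_2))$ sends $\h(w,x)$ onto $\mathfrak{gl}_n\times\mathfrak{gl}_n$, then $(w,x)$ is rich.
\end{lemma}

The next statement transfers information from a rich configuration to large populations. It allows for conservation laws.

\begin{proposition}\label{prop:transfer}
Let $(w^*,x^*)$ be a rich configuration of $k$ particles.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The sequences $\gamma_0(j)$ and $\gamma_1(j)$ are nonincreasing for $j\ge k$.
\item If $j\ge k$ and $\gamma_0(j+2)=\gamma_0(j)$, then a generic configuration of $j+2$ particles has $c_\ell=\gamma_1(j+2)$ for all $\ell\ge1$ simultaneously.
\item $I_N\le\lim_{j\to\infty}\gamma_1(j)\le c_1(w^*,x^*)$ for all large $N$.
\item Put $c=c_0(w^*,x^*)$. Every independent linear observable with $d>c$ components has $d-c$ components which satisfy \eqref{eq:rank} at typical measures, with brackets of length at most $n\max\{d,k\}$.
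\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:approx}
If a configuration has positive weights and $c_\ell=0$ for all $\ell$, then \eqref{eq:CE} is approximately controllable near it.
\end{proposition}

\section{Applications and counterexamples}\label{sec:ex}

\subsection{Example 1. Pair forces}

Let $V_j(q,\mu)=\int K_j(q-r)\dd\mu(r)$, where the maps $K_j\colon\R^n\to\R^n$ are odd and analytic. The barycenter is conserved, so $I_N\ge n$. Since $K_j(0)=0$, the space $\g(\delta_0)$ is the ordinary Lie algebra $\mathfrak k$ generated by the $K_j$. Suppose that, for some $z\ne0$,
\begin{equation}\label{eq:pair}
\mathfrak k\ni K\longmapsto\bigl(DK(0),K(z),DK(z)\bigr)\quad\text{is onto.}
\end{equation}
Then $c_1=n$ for $w=(1,0)$ and $x=(0,z)$. This configuration is rich. For $n\ge2$ this is Lemma~\ref{lem:space}. For $n=1$ we have $\dim\mathfrak k\ge3$, so $\mathfrak k$ contains two fields which vanish at $0$ to different orders, both at least two. Their iterated brackets vanish to arbitrarily high finite orders. Hence $\mathfrak k$ is infinite-dimensional, and it is rich by the last step in the proof of Lemma~\ref{lem:line}.

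Proposition~\ref{prop:transfer} now gives $I_N=n$ for all large $N$. Under \eqref{eq:pair}, the barycenter is therefore the only common first integral near generic configurations.

Take, for instance, the Kuramoto couplings $K_1=\sin z$ and $K_2=\sin2z$, for which $[K_1,K_2]=-2\sin^3z$. At $z=\pi/2$ the three triples in \eqref{eq:pair} are $(1,1,0)$, $(2,0,-2)$ and $(0,-2,0)$. They are independent, so $I_N=1$ for large $N$.

\subsection{Example 2. Self-attention}

On the line, let $V_1=1$ and $V_2=\mathfrak A$, where $\mathfrak A(q,\mu)=\int re^{qr}\dd\mu(r)\big/\int e^{qr}\dd\mu(r)$. Translating $\mu$ by $s$ adds $s$ to $\mathfrak A$. Hence $[V_1,V_2]=1+\partial_q\mathfrak A$, and all the derivatives $\partial_q^j\mathfrak A$ belong to $\g$. For $\nu=\frac12(\delta_{-1}+\delta_1)$ we have $\mathfrak A(q,\nu)=\tanh q$. A relation of order one therefore yields an identity
\[
\sum_\pm\bigl(a_\pm\tanh'(s\pm1)+b_\pm\tanh(s\pm1)\bigr)=0\qquad\text{for all }s.
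\]
The poles at $s=i\pi/2\mp1$ force $a_\pm=b_\pm=0$. Thus Theorem~\ref{thm:two} applies.

\subsection{Example 3. Entropy and logarithmic energy}

Let $n=1$. Write $v[q,r]=(v(q)-v(r))/(q-r)$, with $v[q,q]=v'(q)$, and put
\[
\sigma_\mu(v)\doteq\int v'\dd\mu,\qquad \tau_\mu(v)\doteq\iint v[q,r]\dd\mu(q)\dd\mu(r).
\]
At a smooth density, these are the derivatives along $v$ of the entropy and of $\iint\log|q-r|\dd\mu\dd\mu$. At an atomic measure, their coefficients of $v'(x_i)$ are $w_i$ and $w_i^2$, respectively.

Fix $N_0\ge5$, put $\omega_\mu=\tau_\mu-\sigma_\mu/N_0$, and consider the NVFs
\[
q^j-\frac{\omega_\mu(q^j)}{1-1/N_0}\,q,\qquad j=0,2,3,4.
\]
They span the kernel of $\omega_\mu$ in the polynomials of degree at most four. For $N$ identical particles,
\[
\omega_\nu(v)=\frac1{N^2}\sum_{i\ne j}v[x_i,x_j]+\Bigl(\frac1{N^2}-\frac1{NN_0}\Bigr)\sum_iv'(x_i).
\]
Thus $\prod_{i<j}|x_i-x_j|$ is conserved when $N=N_0$. For $N=4$ and generic $x$, the polynomial $\Pi=\prod_i(q-x_i)$ has $\omega_\nu(\Pi)\ne0$, so evaluation at the particles is injective on the kernel. Hence $I_4=0$ and $I_{N_0}\ge1$. The threshold for $N$ in Theorem~\ref{thm:four} must therefore depend on the fields.

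Equality of the weights is also needed. Cramer's rule gives finitely many NVFs, polynomial in $q$ and in the moments, which are annihilated by $\sigma_\mu$ and $\tau_\mu$ and span their common kernel in degree at most five whenever the two functionals are independent there. For $w=(\frac13,\frac23,0,0)$, the functionals are independent on the span of $\Pi$ and $q\Pi$. Hence $c_0=0$ for these four particles. Yet $N$ identical particles conserve $\prod_{i<j}|x_i-x_j|$ for every $N\ge2$.

\subsection{Example 4. Regression in the plane}

Write $q=(\xi,\zeta)\in\R^2$, fix $k\ge1$, and let $H(\mu)=\det\bigl(\int\xi^{i+j}\dd\mu\bigr)_{0\le i,j<k}$. When $H(\mu)\ne0$, let $p_\mu$ be the polynomial of degree less than $k$ which minimizes $\int(\zeta-p(\xi))^2\dd\mu$, and let $F(\mu)$ be the minimum. The coefficients of $H(\mu)p_\mu$ are polynomials in the moments. Hence the NVFs
\[
\xi^j\partial_\zeta,\qquad H(\mu)\,\xi^j\bigl(\partial_\xi+p_\mu'(\xi)\partial_\zeta\bigr),\qquad 0\le j<k,
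\]
are analytic. By Lagrange interpolation, $I_k=0$. On the other hand, the derivative of $F$ along an NVF $V=(V^\xi,V^\zeta)$ equals
\[
2\int(\zeta-p_\mu(\xi))\bigl(V^\zeta-p_\mu'(\xi)V^\xi\bigr)\dd\mu,
\]
and this vanishes for each of our fields. Since $F$ is not constant on configurations of $N>k$ particles, we have $I_N\ge1$ for all $N>k$. In the plane, therefore, the variational equations in Theorem~\ref{thm:two} cannot be replaced by any fixed number of additional identical particles.

\section{Conclusion}

For analytic NVFs, one finite-dimensional rank condition yields generic controllability of all large particle systems, together with projected controllability at typical measures and local approximate controllability of the continuity equation. The argument has three steps. A few particles create fields which steer arbitrarily many massless ones. These massless particles can then be given mass. Finally, each atom can be split into a cluster.

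Several questions remain. Our proofs give no estimate of the control cost, so they do not settle the problem of costs uniform in $N$ posed in \cite{BHPT}. Example~4 uses interactions of high order, and we do not know whether Theorem~\ref{thm:four} has an analogue for pair interactions in dimension $n\ge2$. We have not tried to optimize the constant $14$.

\appendix

\section{Homogeneous vector fields}\label{app:hom}

Let $H_e$, $e\ge0$, be the space of polynomial VFs on $\R^n$ which are homogeneous of degree $e+1$, and let $E=\sum_iz_i\partial_i$. Then $[H_e,H_{e'}]\subset H_{e+e'}$, and $[E,X]=eX$ for $X\in H_e$.

Let $n\ge2$ and $e\ge1$. Then $H_e=D_e\oplus R_e$, where $D_e$ consists of the divergence-free fields and $R_e$ of the radial fields $\psi E$. By Pieri's rule \cite{FH}, these are irreducible, nonisomorphic modules over $H_0=\mathfrak{gl}_n$. For $X=z_2^{e+1}\partial_1$ and $\psi=z_1^{e'}$, the field
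\[
[X,\psi E]=(X\psi)E-e\psi X
\]
is not radial, and its divergence is $(n+e')X\psi\ne0$. Hence
\begin{equation}\label{eq:DR}
[D_e,R_{e'}]=H_{e+e'},\qquad e,e'\ge1.
\end{equation}
For $n=1$ we have $[z^2\partial,z^e\partial]=(e-2)z^{e+1}\partial$. So in every dimension
\begin{equation}\label{eq:gen}
[H_1,H_{e-1}]=H_e,\qquad e\ge3.
\end{equation}

Let $\h$ be a Lie algebra of VFs vanishing at the origin. We write $\h_e\subset H_e$ for the space of Taylor terms of degree $e+1$ of those elements of $\h$ which have no terms of lower degree. Then $[\h_e,\h_{e'}]\subset\h_{e+e'}$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:line}}

We work at the total collision of the particles. Regard $P\in\g$ as the germ of $P(q;x)\doteq P(q,\nu_{w,x})$ at the origin of $\R^{1+k}$. The bracket becomes
\begin{equation}\label{eq:br1}
[V,W]=V\partial_qW-W\partial_qV+\sum_{i=1}^k\bigl(V(x_i;x)\,\partial_{x_i}W-W(x_i;x)\,\partial_{x_i}V\bigr).
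\end{equation}
Let $\mathcal O$ be the ring of analytic germs in $x$ at the origin. By the Leibniz rule, the $\mathcal O$-module $\mathcal D$ generated by $\g$ is closed under \eqref{eq:br1}.

For $V\in\mathcal D\setminus\{0\}$, let $V_*$ be its homogeneous part of lowest total degree in $(q,x)$, and let $\ord V$ be this degree. Let $e(V)$ be the degree of $V_*$ in the variable $q$, and let $\lambda_V(x)$ be the coefficient of $q^{e(V)}$ in $V_*$.

\emph{The function $e$ takes at least four values.} Consider the quadruples $W_1,\ldots,W_4\in\mathcal D$ for which the germ $\Theta=\det\bigl(W_a(q_b;x)\bigr)$ is nonzero. They exist by the hypothesis and by analyticity on $\R^{4+k}$. Choose one which minimizes the nonnegative integer $\ord\Theta-\sum_a\ord W_a$ and, subject to this, minimizes $\sum_ae(W_a)$.

Suppose that $e(W_1)=e(W_2)$. Replace $W_1$ by $W_1'=\lambda_{W_2}W_1-\lambda_{W_1}W_2$, which multiplies $\Theta$ by $\lambda_{W_2}$. The two terms of $W_1'$ have the same order. If $\ord W_1'$ exceeds this order, the first quantity decreases. Otherwise the first quantity is unchanged and $e(W_1')<e(W_1)$. Both cases contradict minimality, so the four values $e(W_a)$ are distinct.

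\emph{The function $e$ is unbounded.} By the previous step there are $V,W\in\mathcal D$ with $2\le e<e'$, where $e=e(V)$ and $e'=e(W)$. The part of $[V,W]$ of degree $\ord V+\ord W-1$ is $[V_*,W_*]$. The first two terms of \eqref{eq:br1} contribute to it a polynomial in $q$ with leading term $(e'-e)\lambda_V\lambda_Wq^{e+e'-1}$. The sum over $i$ has degree at most $e'<e+e'-1$ in $q$. Hence $e([V,W])=e+e'-1>e'$, and the argument can be repeated with $[V,W]$ in place of $W$.

\emph{The dimension is infinite.} Elements with distinct values of $e$ are linearly independent over $\mathcal O$. Indeed, multiplication by a nonzero element of $\mathcal O$ does not change $e$, so the lowest-order parts in a linear combination cannot cancel. Hence, for every $s$, there are $P_1,\ldots,P_s\in\g$ which are independent over $\mathcal O$.

The function $\det(P_a(q_b;x))$ is not identically zero. Otherwise we could border a largest nonzero minor and expand it, obtaining a dependence over $\mathcal O$. It follows that $\dim\g(\nu_{w,x})=\infty$ for almost every $x$.

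\emph{An infinite-dimensional space of analytic functions on $\R$ is rich.} Any $\ell+1$ independent elements have a nonzero Wronskian at some point, so all $\ell$-jets are realized there. The elements with zero $\ell$-jet at that point again form an infinite-dimensional space, and we repeat the argument. \qed

\subsection{Proof of Lemma~\ref{lem:space}}

Write $\h=\h(w,x)$ and assume that $x_1=0$. By hypothesis $\h_0=H_0$, so every $\h_e$ is a $\mathfrak{gl}_n$-submodule of $H_e$.

Choose an element of $\h$ with linear part $E$ at $x_1$. By Poincar\'e's linearization theorem \cite{Arn}, it equals $E$ after a local analytic change of coordinates tangent to the identity. This change does not affect the spaces $\h_e$. In the new coordinates, the Taylor component in $H_e$ of every $v\in\h$ lies in $\h_e$. To see this, apply $\prod_{i<e}(\ad E-i)$ to $v$.

Let $\mathfrak k=\{v\in\h\colon Dv(x_1)=0\}$. Its elements have arbitrary linear parts at $x_2$.

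Suppose that $\h_e\subset R_e$ for all $e\ge1$. Then any two fields in $\mathfrak k$ are parallel near $x_1$, and hence everywhere by analyticity. Passing to linear parts at $x_2$, we find that $Az$ and $A'z$ are parallel for all matrices $A,A'$. This is false.

Suppose that $\h_e\subset D_e$ for all $e\ge1$. Then $\mathfrak k$ preserves a volume form $\varrho\dd q$ near $x_1$, so $\dive v=-v\cdot\nabla\log\varrho$ there. Hence the vectors $(v(q),\dive v(q))$, $v\in\mathfrak k$, span a proper subspace of $\R^{n+1}$. By analyticity of the minors, this holds for every $q$. Rescaling at $x_2$, we find that the vectors $(Az,\operatorname{tr}A)$ span a proper subspace for each $z$. This is false for $z\ne0$ and $n\ge2$.

Consequently $D_e\subset\h_e$ and $R_{e'}\subset\h_{e'}$ for some $e,e'\ge1$. By \eqref{eq:DR}, $\h_s=H_s$ for $s=e+e'$. Applying \eqref{eq:DR} repeatedly gives $\h_{js}=H_{js}$ for all $j\ge0$.

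The map $\chi(z)=z_1^{s-1}z$ is a diffeomorphism of the half-space $\{z_1>0\}$. For every polynomial $\psi$, the field $z_1\psi(\chi(z))\partial_i$ lies in $\bigoplus_jH_{js}$. By Hermite interpolation, these fields realize all $\ell$-jets at any distinct points $z^{(1)},\ldots,z^{(r)}$ of the half-space.

Choose homogeneous fields in $\bigoplus_jH_{js}$ whose jets at these points form a basis, and choose elements of $\h$ having them as leading terms. After rescaling by $\varepsilon$, these elements converge to their leading terms with all derivatives. So for small $\varepsilon>0$ they realize all $\ell$-jets at $\varepsilon z^{(1)},\ldots,\varepsilon z^{(r)}$. \qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

We begin with two observations.

First, a subspace of finite codimension $D$ in a rich space is rich, and the points may be chosen outside any given finite set. Indeed, take $D+1$ disjoint groups of $s$ points, avoiding that set, at which the larger space jointly realizes all $\ell$-jets. If the subspace failed on every group, then $D+1$ independent functionals would vanish on it.

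Second, richness consists of countably many conditions, and each of them is generic as soon as it holds once. Adding massless particles to $(w^*,x^*)$ does not change $\nu$. Hence almost every configuration of $j\ge k$ particles is rich.

\emph{Proof of (i).} Take a rich configuration of $j$ particles with $c_0=\gamma_0(j)$ and $c_1=\gamma_1(j)$. The fields in $\g(\nu)$ with zero $1$-jets at these particles form a rich space. Add one or more massless particles at points where this space realizes all $3$-jets. A relation of order one at the old particles and of order three at the new ones cannot involve the new ones. In particular, $c_0$ and $c_1$ are unchanged, which proves (i).

\emph{Proof of (ii).} Add two particles in this way. The relations which have order zero at the first $j$ particles and order three at the last two form a space of dimension $\gamma_0(j)$. At a generic configuration of $j+2$ particles this dimension is therefore at most $\gamma_0(j)=\gamma_0(j+2)\le c_0$. So all these relations have order zero.

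By duality, $\h=\h(w,x)$ realizes all pairs of $3$-jets with zero constant terms at the last two particles. By relabeling, a generic configuration has this property for every pair of particles. Fix such a configuration with $c_1=\gamma_1(j+2)$.

Let $\ell\ge1$. Denote by $\mathfrak l_i$ the Lie algebra of $\ell$-jets at $x_i$ of fields vanishing at $x_i$, and by $\mathfrak l_i^+$ the ideal of jets with zero linear part. By \eqref{eq:gen}, the homomorphism $\h\to\mathfrak l_i$ is onto.

Fix $i$. For each $p\ne i$ choose $E_p\in\h$ with $DE_p(x_i)=\mathrm{Id}$ and $DE_p(x_p)=0$. The operator $(\ad E_p)^\ell$ vanishes on $\mathfrak l_p$. It maps $\mathfrak l_i$ into $\mathfrak l_i^+$ and is invertible on $\mathfrak l_i^+$. Hence the image of $\h$ under $\prod_{p\ne i}(\ad E_p)^\ell$ consists of fields in $\h$ with zero $\ell$-jets at all $x_p$, $p\ne i$, and it realizes every element of $\mathfrak l_i^+$.

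Thus every relation of order $\ell$ annihilates $\bigoplus_i\mathfrak l_i^+$, which means that it has order one. This proves $c_\ell=c_1$.

\emph{Proof of (iii).} Consider any configuration with weights $w_a=N_a/N$, where the $N_a$ are positive integers. We claim that
\begin{equation}\label{eq:split}
I_N\le\dim\bigl\{\text{relations which involve only }\partial_1^iv(x_a),\ 0\le i<N_a\bigr\}.
\end{equation}
Replace the atom $x_a$ by $N_a$ particles of weight $1/N$ at the points $x_a+i\varepsilon e_1$, $0\le i<N_a$. Let $\nu^\varepsilon$ be the resulting measure. The values of a field at these points are related by an invertible linear map to its divided differences of orders $0,\ldots,N_a-1$. For the field $P(\cdot,\nu^\varepsilon)$, these divided differences converge to $\partial_1^iP(x_a,\nu)/i!$ as $\varepsilon\to0$. Since the rank is lower semicontinuous, \eqref{eq:split} follows.

Now fix $j$ so large that $\gamma_0$ and $\gamma_1$ are constant from $j$ on. The configurations in (ii) contain a nonempty open set. For all large $N$, this set contains a configuration whose weights are positive multiples of $1/N$. Then \eqref{eq:split} gives $I_N\le\gamma_1(j+2)$. Finally, $\gamma_1(j+2)\le\gamma_1(k)\le c_1(w^*,x^*)$ by (i).

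\emph{Proof of (iv).} Put $s=\max\{d,k\}$. By independence, the ranges of $D\phi(x_1),\ldots,D\phi(x_s)$ span $\R^d$ for all $x$ in some nonempty open set. By (i), there are positive weights for which $c_0\le c$ at generic $x$. By (D), the generic rank is attained by brackets of length at most $ns$.

Choose $x$ with all these properties. The map $(v_i)\mapsto\sum_iw_iD\phi(x_i)v_i$ is onto $\R^d$. Hence there are $d-c$ brackets $P_a$ of length at most $ns$, and $d-c$ components $\phi_b$, such that
\[
\Theta(\mu)\doteq\det\Bigl(\int D\phi_b(q)P_a(q,\mu)\dd\mu(q)\Bigr)
\]
is nonzero at $\nu=\nu_{w,x}$. Let $B\supset\spt\nu$. By (E3), $\Theta$ is continuous on $\P(B)$. By (E2), for every $\mu\in\P(B)$ the function $t\mapsto\Theta((1-t)\mu+t\nu)$ is analytic on $[0,1]$. It is nonzero at $t=1$, so it has finitely many zeros. Thus $\{\Theta\ne0\}$ is open and dense in $\P(B)$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

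We shrink the clusters, reshape them at a small scale, and expand them again.

\emph{Step 1. Brackets may be used as controls.} Consider a characteristic solution starting at $\vartheta$ with velocity $\sum_\alpha a_\alpha(t)P_\alpha(\cdot,\mu_t)$, where the $P_\alpha$ are finitely many iterated brackets and the $a_\alpha$ are piecewise continuous. Its endpoint is a $W_1$-limit of measures reachable by piecewise-constant controls in \eqref{eq:CE}.

Indeed, by the commutator theorem in Banach spaces \cite{KL,MM}, suitable concatenations of flows of the fields $\pm\widehat V_j$ have the form $X\mapsto X+h\widehat P_\alpha(X)+o(h)$, locally uniformly in $X\in C(S;Q)$ and for both signs of $h$. Composing them gives a consistent one-step scheme for the lifted equation. The lifted trajectory is compact, so the scheme converges by the discrete Gronwall inequality. It is therefore enough to construct a trajectory with velocities of this more general form.

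\emph{Step 2. Prescribing jets by feedback.} Fix $\ell\ge1$. Choose brackets $P_\alpha$ such that the $\ell$-jets of the fields $P_\alpha(\cdot,\nu)$ at $x_1,\ldots,x_k$ form a basis. By (E3), they remain a basis for all $\mu\in\P_{\delta_\ell}(w,x)$ if $\delta_\ell$ is small.

Let $p=(p_a)$ be a $k$-tuple of polynomial fields of degree at most $\ell$. Solving a linear system, we obtain an NVF $W_p=\sum_\alpha a_\alpha(p,\mu)P_\alpha$ such that
\[
W_p(x_a+y,\mu)=p_a(y)+\mathcal R_a(y,\mu),
\]
where $\mathcal R_a(\cdot,\mu)$ has zero $\ell$-jet at the origin. For $|y|\le\delta_\ell$ and $\mu,\mu'\in\P_{\delta_\ell}(w,x)$, Taylor's formula and (E3) give
\begin{equation}\label{eq:rem}
\begin{aligned}
|\mathcal R_a(y,\mu)|+|y|\,|D_y\mathcal R_a(y,\mu)|&\le C_\ell\|p\|\,|y|^{\ell+1},\\
|\mathcal R_a(y,\mu)-\mathcal R_a(y,\mu')|&\le C_\ell\|p\|\,|y|^{\ell+1}W_1(\mu,\mu').
\end{aligned}
\end{equation}
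Trajectories of $\pm W_p$ which stay in $\P_{\delta_\ell}(w,x)$ are of the form allowed in Step~1.

\emph{Step 3. Contraction.} Take $\ell=1$ and $p_a(y)=-y$. In the $a$-th cluster use the variable $z=e^ty$, so that $\dot z=e^t\mathcal R_a(e^{-t}z,\mu_t)$. We view the state as a measure on $k$ disjoint copies of $Q$. Let $\mathsf d$ be the Kantorovich distance defined by couplings which preserve each copy.

For states supported in $\{|z|\le\delta_1\}$, the estimates \eqref{eq:rem} show that the right-hand side is bounded by $Ce^{-t}|z|^2$. They also show that it is Lipschitz in $z$ and in the state, with constant $Ce^{-t}$. Choose $\delta$ with $8\delta<\delta_1$ and $8C\delta<\log2$. A solution supported in $\{|z|\le r\}$ at some time, with $r\le4\delta$, then exists for all $t\ge0$ and stays in $\{|z|\le2r\}$.

Let $\Psi_t$ be the solution operator from time $0$ to time $t$. Since $e^{-t}$ is integrable, Gronwall's inequality has three consequences for these solutions. The maps $\Psi_t$ and $\Psi_t^{-1}$ are $\mathsf d$-Lipschitz with a constant $\Lambda$ independent of $t$. The states $\Psi_t\eta$ converge to limits $\Psi_\infty\eta$. The characteristic maps are bi-Lipschitz, uniformly in $t$. Hence, for $\vartheta,\mu\in\P_\delta(w,x)$ with $\vartheta$ nonatomic, the measures $\Psi_\infty\vartheta$ and $\Psi_\infty\mu$ are supported in $\{|z|\le2\delta\}$, and the first is nonatomic.

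\emph{Step 4. A polynomial flow.} Fix $\varepsilon>0$ and work in each copy of $Q$ separately. Approximate $\Psi_\infty\mu$ by a finitely supported measure. By Fubini's theorem, there is a direction such that all hyperplanes orthogonal to it are $\Psi_\infty\vartheta$-null. Cut the ball $\{|z|<3\delta\}$ by such hyperplanes into slabs whose masses are those of the target atoms. Inside each slab, contract nearly all the mass towards one point. Then move these points to the target atoms, keeping their order if $n=1$.

This is done by smooth time-dependent fields with compact support in the ball. Approximate them uniformly by polynomial fields $p_a(s,\cdot)$, piecewise constant in $s\in[0,1]$, of degree at most some $\ell\ge1$. The resulting flow keeps $\{|z|\le2\delta\}$ inside $\{|z|<3\delta\}$ and takes $\Psi_\infty\vartheta$ to within $\varepsilon$ of $\Psi_\infty\mu$.

\emph{Step 5. Conclusion.} Starting from $\vartheta$, run the contraction for a long time $t$, and put $h=e^{-t}$. Then apply $W_{p^h}$, where $p_a^h(s,y)=hp_a(s,y/h)$. This is allowed once $4\delta h<\delta_\ell$. Since $\|p^h\|=O(h^{1-\ell})$, the estimates \eqref{eq:rem} show that the velocity in the variable $z=y/h$ is $p_a(s,z)+O(h)$.

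For large $t$, the resulting state is therefore supported in $\{|z|\le4\delta\}$ and lies within $2\varepsilon$ of $\Psi_t\mu$. Finally, run the contraction backwards for time $t$. The endpoint lies within $2\Lambda\varepsilon$ of $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

If $n\ge2$, the given configuration is rich by Lemma~\ref{lem:space}. If $n=1$, then $\dim\g(\nu)\ge2k\ge4$, and Lemma~\ref{lem:line} gives a nearby rich configuration with $c_1=0$. In both cases Proposition~\ref{prop:transfer}(i) yields $\gamma_0(j)=\gamma_1(j)=0$ for $j\ge k$. Assertions (a) and (b) follow from parts (iii) and (iv) of that proposition. Assertion (c) follows from part (ii) and Proposition~\ref{prop:approx}. \qed

\subsection{Proof of Theorem~\ref{thm:lie}}

The consequences listed in (I) are immediate, and they exclude (II). Suppose that (I) fails. Then $\det(P_a(q_b,\mu))\ne0$ for some four elements of $\g$, four points, and a measure $\mu$. By continuity we may take $\mu$ to have finitely many atoms, say $k$. Lemma~\ref{lem:line} gives a rich configuration of $k$ particles. Since $c_0\le c_1\le2k$, Proposition~\ref{prop:transfer} proves (II) with $C=2k$.

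Add the four points $q_b$ to the atoms of $\mu$ as massless particles. The resulting particle system has rank at least four. By (D), $\rho_1\ge2$, $\rho_2\ge3$ and $\rho_3\ge4$. After moving the particles, we may therefore take the $P_a$ to be brackets of lengths at most $1,1,2,3$. This proves the criterion for (II).

Suppose that the $V_j$ are of the form \eqref{eq:body}. By \eqref{eq:bracket}, a bracket of length $\ell$ has the same form with $p\ell$ in place of $p$. Hence $\det(P_a(q_b,\nu_{w,x}))$ is a nonzero homogeneous polynomial in $w$ of degree at most $7p$. Choose one of its monomials and set to zero the weights which do not occur in it. The polynomial remains nonzero. So we may take $k\le7p$, and $C=14p$. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

By Lemma~\ref{lem:line}, we may assume that the given configuration $(w^*,x^*)$ is rich. Proposition~\ref{prop:transfer} then gives assertion (b). It also shows that $\gamma_0(j)=0$ for $j\ge k$, and that $\gamma_1(j)$ equals a constant $\gamma$ for large $j$. If $\gamma=0$, part (iii) of the proposition completes the proof. So let $\gamma\ge1$.

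Write a relation of order one as
\[
\omega(v)=\sum_i\bigl(a_iv'(x_i)+b_iv(x_i)\bigr).
\]
When $c_0=0$, the vector $a=(a_i)$ determines $\omega$. The vectors that occur are exactly those with $\sum_ia_iv'(x_i)=0$ for all $v\in\h(w,x)$.

Call a configuration \emph{regular} if its weights are positive, $c_0=0$, $c_\ell=\gamma$ for all $\ell\ge1$, and the map $\omega\mapsto(a_i)_{i\in I}$ is bijective for every set $I$ of $\gamma$ indices. When $c_0=0$ and $c_1=\gamma$, the last condition holds for at least one $I$, and it is expressed by the nonvanishing of a minor. By relabeling, it holds generically for all $I$. Together with Proposition~\ref{prop:transfer}(ii), this shows that generic configurations of $j$ particles are regular for all $j\ge j_0$. We take $j_0>\max\{k,2\gamma+2\}$.

\emph{Step 1. $I_N\le\gamma-1$ for large $N$.} Fix $j\ge j_0$ and generic positions. The configuration is regular whenever $\Theta(w)\ne0$, for some nonzero analytic function $\Theta$. Near an interior point of the face $w_1=0$, write $\Theta=w_1^s\Theta_1$, where $\Theta_1$ does not vanish identically on the face. Then $\Theta\ne0$ for all $w$ with $w_1>0$ near a suitable interior point of the face.

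For large $N$ we thus find a regular configuration with $w_1=1/N$ and all weights multiples of $1/N$. The relations counted in \eqref{eq:split} then have $a_1=0$. Hence $I_N\le\gamma-1$.

\emph{Step 2. The vector $a$ does not depend on the positions.} Fix $I$ and normalize $\omega$ by prescribing $(a_i)_{i\in I}$. By Cramer's rule, its coefficients are quotients of analytic functions of $(w,x)$.

Fix $w$ and put $s_i=\log J_i$ in \eqref{eq:particles}. The form $\sum_i(a_i\dd s_i+b_i\dd x_i)$ vanishes on a Lie algebra of VFs, so its differential vanishes on every pair of their values. Take the first value to have an arbitrary $x$-component $\xi$, which is possible since $c_0=0$. Take the second to be $(0,(v'(x_i)))$ with $v\in\h(w,x)$. We obtain $\sum_i(\partial_\xi a_i)v'(x_i)=0$. Thus $\partial_\xi a$ is the vector of a relation. It vanishes on $I$, so it is zero.

\emph{Step 3. Relations extend across collisions.} Start from a regular configuration of $j\ge j_0$ particles. Replace one particle outside $I$ by $r\in\{2,3\}$ nearby particles, with positions $y_p$ and fixed positive weights $t_p$ of the same total. Choose the weights and the other positions generically, so that the split and the partially merged configurations are regular for generic $y$.

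In place of the $1$-jets at the points $y_p$, use the $2r$ successive divided differences with nodes $y_1,y_1,\ldots,y_r,y_r$. These functionals are analytic in $y$, also at collisions. At the full collision they are the derivatives of order less than $2r$, up to constant factors. By regularity, the space of relations there has dimension $\gamma$.

Nearby the dimension is at most $\gamma$, by semicontinuity. It is at least $\gamma_1(j+r-1)=\gamma$ for distinct $y_p$, and hence everywhere, again by semicontinuity. So the dimension is constant, and the normalized relation $\omega_y$ is analytic in $y$ near the full collision. When some of the $y_p$ coincide, uniqueness shows that $\omega_y$ is the normalized relation of the merged configuration.

\emph{Step 4. Double collisions.} Take $r=2$. By Steps~2 and~3, the coefficient $a_i$ of an unsplit particle is the same before and after the merging. So, for more than $j_0$ particles and $i\notin I$, the function $a_i(w)$ is unchanged when weight is transferred between two particles outside $I\cup\{i\}$. Therefore
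\[
a_i=f(w_i),\qquad i\notin I.
\]
Here $f$ may depend on $(w_p)_{p\in I}$ and on the normalization. It does not depend on $i$, by symmetry, or on the number of particles, by merging. For generic $(w_p)_{p\in I}$, it is a quotient of analytic functions on the interval $(0,1-\sum_{p\in I}w_p)$.

\emph{Step 5. Triple collisions.} Take $j>j_0$ and $r=3$. Let $\omega_y^{\rm cl}$ be the part of $\omega_y$ supported at the cluster. Put $\lambda_{pp'}=f(t_p+t_{p'})-f(t_p)-f(t_{p'})$ and
\[
\theta_y(v)\doteq\omega_y^{\rm cl}(v)-\sum_pf(t_p)v'(y_p)-\sum_{p<p'}\lambda_{pp'}\,v[y_p,y_{p'}].
\]
This functional is analytic in $y$. For distinct $y_p$ it has the form $\sum_p\beta_p(y)v(y_p)$. When exactly two of the points coincide, it again involves only values of $v$, by Step~4 and the choice of $\lambda_{pp'}$.

It follows that the analytic function
\[
\theta_y\bigl((q-y_2)(q-y_3)\bigr)=\beta_1(y)(y_1-y_2)(y_1-y_3)
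\]
vanishes on the hyperplanes $y_1=y_2$ and $y_1=y_3$. So $\beta_1$ is analytic near the triple collision, and so are $\beta_2$ and $\beta_3$. Consequently $\theta_y$ contains no derivative of $v$ at the triple collision either. This means that
\[
f(t_1+t_2+t_3)-\sum_{p<p'}f(t_p+t_{p'})+\sum_pf(t_p)=0.
\]
Differentiating in $t_1$, $t_2$ and $t_3$ gives $f'''=0$. Substituting back shows that $f$ has no constant term. Thus
\begin{equation}\label{eq:quad}
a_i=\alpha w_i+\beta w_i^2
\end{equation}
for $i\notin I$.

By linearity, this holds for every relation at a generic configuration. Apply it to two disjoint sets $I$ and $I'$. The pair $(\alpha,\beta)$ is determined by two particles with distinct weights outside $I\cup I'$, so \eqref{eq:quad} holds for all $i$. Hence $\gamma\le2$, and Step~1 gives $I_N\le1$ for large $N$.

\emph{Step 6. Equal weights exclude $\gamma=2$.} Suppose that $w_i^*=1/k$ for all $i$ and that $\gamma=2$. Then every pair $(\alpha,\beta)$ occurs in \eqref{eq:quad}. So a generic configuration of $j>j_0$ particles satisfies
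\begin{equation}\label{eq:last}
\sum_iw_i\bigl(w_i-1/k\bigr)v'(x_i)=0,\qquad v\in\h(w,x).
\end{equation}

Add $j-k$ massless particles to $(w^*,x^*)$ as in the proof of Proposition~\ref{prop:transfer}(i). The extended configuration has $c_0=0$, and its algebra $\h$ contains a field with $v'(x_k)=0$ and $v'(x_{k+1})=1$. Since $c_0=0$, we can correct this field by elements of $\g$ whose values at the particles form a basis. This extends it to a continuous family $v_{w,x}\in\h(w,x)$ for nearby $(w,x)$. By continuity, \eqref{eq:last} holds for the whole family.

Now move a small weight $t$ from particle $k$ to particle $k+1$. Equation \eqref{eq:last} becomes
\[
t\,(1/k-t)\bigl(v_{w,x}'(x_k)+v_{w,x}'(x_{k+1})\bigr)=0.
\]
Dividing by $t$ and letting $t\to0$ gives $1/k=0$, a contradiction. Hence $\gamma=1$, and Step~1 gives $I_N=0$ for all large $N$. \qed

\end{document}
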